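# Bounded regret for quantum agents whose every percept is recorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that a quantum agent can learn an unknown environment at a finite total price, which is impossible classically. Our environments only move forward in time, and they measure and keep every percept and every reward. Only the action register of the agent is left unmeasured. We consider finite Markov environments whose possible transitions form a given strongly connected graph, whichever action is taken. We construct one agent, which knows neither the transition probabilities nor the horizon, whose expected regret stays bounded for all time in each such environment. Classical agents have regret of order at least $\log T$ after $T$ rounds, even in a two-armed bandit. For bandits with $m$ percepts and gaps $\Delta_a$, we give upper and lower bounds of order $m\sum_a 1/\Delta_a$, which match up to a factor logarithmic in the problem parameters. The number of percepts thus takes the place of $\log T$ in the Lai–Robbins bound.

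## I. Introduction

An agent that learns from experience must sometimes take actions it believes to be bad, since its belief may rest on an unlucky sample. For a classical agent this obligation never ends. Lai and Robbins [1] showed that any agent which learns well in all Bernoulli bandits loses an expected reward of order at least $\log T$ in its first $T$ rounds. This loss is called the *regret*. A corresponding law holds for Markov decision processes [2]. Bounded regret becomes possible classically when the agent is given extra knowledge, such as the optimal reward rate and a bound on the gaps [3].

Dunjko, Taylor and Briegel [4] introduced a framework in which the agent and the environment interact quantum mechanically. There the history of the interaction is whatever a third party, the *tester*, records. They showed that a tester which copies all actions and percepts excludes any quantum improvement. They also obtained a quadratic speed-up by suspending the tester and turning the environment into an oracle. Oracular access has since yielded exponential speed-ups in special environments [5], and worst-case regret logarithmic or polylogarithmic in $T$ [6, 7].

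These improvements require the agent to erase rewards coherently, usually by running the environment backwards. A reward that has been erased has not been collected. Without such control, the known evidence is largely negative. Amplitude estimation needs inverses [8], and best-arm identification is not sped up by oracles whose randomness is out of the agent's reach [9]. Moreover, if the actions are chosen classically, the factor $\log T$ remains even with inverse oracles and quantum memory [10, 11]. The discussion in [4] raised another possibility: testers which copy only the rewards might permit improvements of a different kind.

Here we show that they do, even when the tester copies the whole percept in every round. Our main result (Theorem 2) is an agent satisfying

$$\sup_T \mathrm{Reg}(T)<\infty$$

in every Markov environment with a given strongly connected transition graph. The regret is computed from the rewards in the tester's classical record. The agent uses no inverses, resets or untested periods, and none of the hijacking or scavenging of environmental registers introduced in [4].

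We then determine the size of the regret in bandits with $m$ percepts. Given a lower bound on the probabilities and the nonzero gaps, it can be made $O(m\sum_a 1/\Delta_a)$ up to a logarithm that does not involve $T$ (Theorem 3). On a natural family of bandits, every quantum agent that learns at all pays at least $\frac{m-3}{64}\sum_a 1/\Delta_a$ (Theorem 4).

Two ideas underlie the construction. First, the agent takes one exploratory action at a time that is in superposition over many rounds. The recorded percepts barely reveal this action, and the agent is left with a coherent sample of its percept distribution. Second, the agent runs an endless sequence of ever more reliable tests, each in a branch of very small amplitude. Interference with these branches cancels the errors of the earlier tests.

Both ideas have precedents. Diluting a signal over many rounds is the basis of covert communication [12], and extracting one good query from many noisy ones is the subject of oracle distillation [13]. Our sequence of tests imitates a test of power one [14], and we add branches as in the method of linear combinations [15]. The closest earlier results are the purifiers of Belovs, Jeffery and Yolcu [16], which remove the $\log(1/\varepsilon)$ cost of error reduction when queries are weighted by their squared amplitudes [17]. They assume a coherent oracle and its inverse. Two *known* pure states can also be distinguished without error using a finite expected number of copies [18]. In our problem both hypotheses are continua, and every answer of the environment is measured.

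The paper is organized as follows. Section II fixes the model, and Section III illustrates the first idea with two actions. Section IV builds the main subroutine, which Section V uses to obtain bounded regret. Section VI gives the quantitative bounds. Section VII examines the assumptions, and Section VIII discusses the results. The remaining proofs of lemmas are in the Appendix.

## II. Agent-environment interaction

### A. Classical agent-environment interaction

Let $\mathcal S$ be a set of $m$ percepts and $\mathcal A$ a set of $K$ actions. As in [4], the percept contains the reward, so there is a known function $R:\mathcal S\to[0,1]$. The interaction starts from a fixed percept $s_0$. In round $t$ the agent acts and receives $s_t$.

**Definition 1.** Let $\Gamma$ be a strongly connected directed graph on $\mathcal S$, with loops allowed, and let $\Gamma(s)$ be the set of successors of $s$. The class $\mathcal M_\Gamma$ consists of the environments that answer action $a$, after percept $s$, with percept $s'$ with probability $P(s'|s,a)$, where $P(s'|s,a)>0$ exactly when $s'\in\Gamma(s)$. We write $p_{\min}$ for the smallest positive entry of $P$.

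A *bandit* is the case $P(s'|s,a)=P_a(s')$. Bandits with full support belong to $\mathcal M_\Gamma$ for the complete graph. Layered graphs describe epochal environments, but no epochal structure is required.

We use the following standard facts [19, Chapter 8]. Every policy $f:\mathcal S\to\mathcal A$ induces an irreducible chain, and the equations

$$g+h(s)=\sum_{s'}P(s'|s,a)\big(R(s')+h(s')\big),\tag{1}$$

imposed for all pairs $(s,f(s))$, have a unique solution $(g,h)$ with $h(s_0)=0$. The *optimality equations*, in which the right side is maximized over $a$, also have a unique such solution. Its $g$ is the optimal long-run reward per round.

For this optimal solution, let the *gap* $\Delta(s,a)\ge0$ be the left side of (1) minus the right side. Let $\mathrm{Opt}(P)$ be the set of pairs of gap zero. In a bandit $h=0$ and $\Delta_a=\mu^*-\mu_a$, where $\mu_a$ is the mean reward of $a$ and $\mu^*=\max_a\mu_a$.

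The optimal solution solves one of finitely many nonsingular linear systems, so it is locally bounded in $P$. By uniqueness it is then continuous. Hence every $P\in\mathcal M_\Gamma$ has a radius $\rho_P>0$ such that

$$P'\in\mathcal M_\Gamma,\quad \|P'-P\|_\infty\le\rho_P\quad\Longrightarrow\quad \mathrm{Opt}(P')\subseteq\mathrm{Opt}(P).\tag{2}$$

Our figure of merit is

$$\mathrm{Reg}(T)=Tg-\mathbb E\sum_{t=1}^T R(s_t).$$

### B. Quantum agent-environment interaction

We work in the embodied model of [4], where the action register belongs to the agent.

**Definition 2.** After percept $s$, the quantum environment applies

$$|a\rangle\longmapsto\sum_{s'}\sqrt{P(s'|s,a)}\;|a\rangle|s'\rangle|s'\rangle.$$

It hands one copy of $s'$ to the agent and keeps the other forever. The *percept tester* copies every percept and does not touch the action register.

This is the purified percept map of [4, Section VI], used one step at a time and with the purifying copy withheld. On classical actions it reproduces $P$. From the agent's side, each round is a measurement with classical outcome $s'$ and Kraus operators

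$$M_{s'}=\sum_a\sqrt{P(s'|s,a)}\;|a\rangle\langle a|.\tag{3}$$

The percept tester causes no further disturbance. Neither does a tester which copies only the rewards.

Between rounds the agent may apply any quantum instrument to its action register and a finite memory, whose size may grow with time. The *transcript* consists of the percepts and the outcomes of these instruments. Let $\pi_t(a)$ be the diagonal entries of the state of the action register in round $t$, given the transcript so far. We call $\sum_a\pi_t(a)\Delta(s_{t-1},a)$ the *cost* of round $t$.

**Lemma 1.** For every agent, $\mathrm{Reg}(T)$ equals the expected total cost of the first $T$ rounds plus $\mathbb E\,h(s_T)$.

*Proof.* By (3), the conditional law of $s_t$ is $\sum_a\pi_t(a)P(\cdot|s_{t-1},a)$. So the conditional mean of $R(s_t)+h(s_t)$ is $g+h(s_{t-1})$ minus the cost of the round. Sum over $t$. ∎

## III. Hiding an action from the tester: an example with two actions

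Consider a bandit with two actions, the *host* and the *guest*, with unknown percept distributions $p$ and $q$. Assume that $p$ has full support. The agent believes the host to be optimal and wants to check the guest cheaply.

Products, quotients, roots, moduli and inequalities of vectors are understood entrywise. Put

$$z=\sqrt{q/p},\qquad p(\mathbf r)=\prod_t p_{r_t}\quad\text{for a percept string }\mathbf r.$$

Suppose that each basis state of the agent's memory prescribes an action for each of the coming rounds. In each round the agent writes the prescribed action into the action register, receives a percept, and erases the register again. The erasure is exact because the operators (3) are diagonal. If the percepts are $\mathbf r$, a basis state prescribing the guest in the set $J$ of rounds is multiplied by

$$\sqrt{p(\mathbf r)}\;\prod_{t\in J}z_{r_t}.\tag{4}$$

We keep states unnormalized, so that their squared norms are probabilities of transcripts. By (4), the law of $\mathbf r$ is a mixture of the classical laws of the prescribed action sequences. Also, the squared amplitude of each basis state, summed over $\mathbf r$, is conserved.

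A *slot* is a run of $B$ rounds. It is *idle* in a branch that plays only the host. It is *active* in a branch holding $B^{-1/2}\sum_{t=1}^B|t\rangle$, where $|t\rangle$ prescribes the guest in round $t$ only. Let $\hat p$ be the vector of percept frequencies observed in the slot.

**Lemma 2.** Let $0\le\ell\le\hat p$. A contraction depending only on $\mathbf r$ and $\ell$ maps the final state of an active slot to $\sqrt{p(\mathbf r)}\,\sqrt\ell\,z\in\mathbb C^m$.

*Proof.* Let $|e_s\rangle$ be the normalized uniform superposition of the rounds with percept $s$. By (4), the state is $\sqrt{p(\mathbf r)}\sum_s\sqrt{\hat p_s}\,z_s|e_s\rangle$. Apply $\sum_{s:\hat p_s>0}\sqrt{\ell_s/\hat p_s}\,|s\rangle\langle e_s|$. ∎

In a long slot we can take $\ell\approx p$, so that $\sqrt\ell\,z\approx\sqrt q$. An idle branch acquires the same prefactor $\sqrt{p(\mathbf r)}$. For one play of the guest, the agent therefore obtains a quantum sample of $q$, coherently with branches that took no sample. It can then superpose different numbers of samples and turn polynomials into amplitudes.

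**Lemma 3.** Let $X_n(x)=n^{-1/2}\bigoplus_{d=0}^{n-1}x^{\otimes d}$ for $x\in\mathbb C^m$. Let $Q$ be a polynomial of degree less than $n$, with values in a Hilbert space, such that $\|Q(x)\|\le\varepsilon$ whenever $\|x\|_2\le1$. Then there is a linear map $L$ with $LX_n(x)=Q(x)$ for all $x$ and $\|L\|\le n^{m+1}\varepsilon$.

To see why this helps, consider a sequence of classical tests of the claim that the guest has a low mean, with growing sample sizes and slowly rising thresholds. The chance that test $j$ is the *first* to reject is tiny for every $q$. Indeed, if test $j$ is at all likely to reject, then test $j-1$ almost certainly did.

A classical agent must still pay for every test. A quantum agent can produce this tiny correction as an amplitude, in a branch of tiny weight, and subtract it. The difficulty is that $p$ is never known exactly, while any error left uncorrected could cause regret linear in $T$.

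## IV. Sentinels

A *sentinel* is an agent for the setting of Section III which may, at some point, raise an alarm and stop. Fix a score $c:\mathcal S\to[0,1]$ and write $c(v)=\sum_s c(s)v_s$ for a distribution $v$. Fix a threshold $\tau\in\mathbb R$, a margin $\gamma\in(0,1]$ and an integer $\Lambda\ge10^5m/\gamma$.

The sentinel should probably stay silent if $c(q)\le\tau$. It must raise the alarm if $c(q)\ge\tau+\gamma$.

### A. Construction

For $j\ge0$ set

$$\Lambda_j=\Lambda^{5^j},\qquad \eta_j=1/\Lambda_{j+1},\qquad \tau_j=\tau+\gamma(1-2^{-j-1}),\qquad \gamma_j=\gamma\,2^{-j-3}.$$

Let $k=260m$ and $N=\lceil64k\gamma^{-2}\ln\Lambda\rceil$. Then $64k\le\Lambda$, $N\le\Lambda^4$ and $\gamma_j\ge1/\Lambda_j$. Define

$$w_j=\Lambda_j^{-18}\ \ (j\ge1),\qquad w_{>j}=\sum_{i>j}w_i\le2\Lambda_j^{-90},\qquad w_0=1-w_{>0}.$$

Define $\alpha_j>0$ by $\alpha_0^2=w_0$ and $\alpha_j^{-2}=\alpha_{j-1}^{-2}+w_j$. These numbers decrease, and $\alpha_j^2\ge1-2w_{>0}$.

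For $j\ge1$ and $y\in\mathbb C^m$, let $b_j(y)$ be the sum of $\prod_t y_{r_t}$ over the strings $\mathbf r$ of length $\Lambda_j^3$ whose average score exceeds $\tau_j$. For a distribution $y$, this is the rejection probability of a classical test. Put

$$u_j(y)=\left(\frac{1+\sum_s y_s}{2}\right)^{4\Lambda_j^3}b_j(y).$$

The first factor equals one on distributions. It suppresses $u_j$ at the other complex points, which Lemma 3 requires us to control.

**Lemma 4.** Let $j\ge1$, let $y\in\mathbb C^m$ with $\|y\|_1\le1$, and let $v$ be a distribution. Then $|u_j(y)|\le1$, and the following hold.

- (i) If $|y|\le v$ and $c(v)\le\tau_j-\gamma_j$, then $|u_j(y)|\le e^{-\Lambda_j}$.
- (ii) If $\|y-v\|_1\le6\eta_j$ and $c(v)\ge\tau_j+\gamma_j$, then $|1-u_j(y)|\le1/\Lambda_j$.
- (iii) If $|u_j(y)|>e^{-\Lambda_j}$ and $v=|y|/\|y\|_1$, then $\|y-v\|_1\le3\eta_{j-1}$.

The sentinel works in blocks $j=0,1,\dots$. Block $j$ has $n_j=\Lambda_j^4$ slots of $\Lambda_j^{13}$ rounds each. The memory is a direct sum of a *store* $(\mathbb C^m)^{\otimes N}$, a *probe*, and a one-dimensional *reserve*. Initially all amplitude is in the reserve. Block $j$ proceeds as follows.

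1. Move the fraction $w_j/(w_j+w_{>j})$ of the reserve's squared amplitude coherently into the probe. For $j=0$, the first $N$ slots are active in the probe. For $j\ge1$, the probe holds a uniform superposition of $d\in\{0,\dots,n_j-1\}$, and the first $d$ slots are active. The other slots are idle. In the store and the reserve all slots are idle.

2. Play the block. Let $\ell_j$ be $(1-2\eta_j)$ times the frequency vector of its first slot. Define a polynomial in $\zeta\in\mathbb C^m$, with values in the store, by
$$F_0(\zeta)=\Pi\big(\sqrt{\ell_0}\,\zeta\big)^{\otimes N},\qquad F_j(\zeta)=F_{j-1}(\zeta)\big(1-u_j(\ell_j\zeta^2)\big)^k.\tag{5}$$
Here $\Pi$ projects onto the strings of average score at most $\tau_0$.

3. Check that $\ell_j\le\hat p$ for every slot of the block. For $j\ge1$, also check that there is a linear map $L_j$ with
$$\|L_j\|\le w_j,\qquad L_jX_{n_j}\big(\sqrt{\ell_j}\,\zeta\big)=F_j(\zeta)-F_{j-1}(\zeta)\quad\text{for all }\zeta.$$
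If a check fails, raise the alarm. Both checks depend only on the observed percepts.

4. Let $V$ be the following map, which is the identity on the reserve. It first applies the contraction of Lemma 2, with $\ell_j$, to each active slot. For $j=0$ it then applies $\Pi$ and moves the result to the store. For $j\ge1$ it merges the store vector $\xi$ and the probe vector $\xi'$ into the store vector
$$\frac{\alpha_j}{\alpha_{j-1}}\,\xi+\frac{\alpha_j}{\sqrt{w_j}}\,L_j\xi'.$$
Measure with Kraus operators $V$ and $(1-V^\dagger V)^{1/2}$, and raise the alarm on the second outcome.

Step 4 is a valid measurement, because the merging map has squared norm at most $\alpha_j^2(\alpha_{j-1}^{-2}+\|L_j\|^2/w_j)\le1$.

Suppose the percepts $\mathbf r$ of blocks $0,\dots,j$ pass all checks of Step 3. Then the state for the transcript "$\mathbf r$ and no alarm" is exactly

$$\sqrt{p(\mathbf r)}\;\Big(\alpha_jF_j(z)\ \oplus\ \sqrt{w_{>j}}\Big).\tag{6}$$

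For $j=0$ this follows from Lemma 2. For $j\ge1$ it follows by induction: just before the merge, and apart from the common prefactor, the store holds $\alpha_{j-1}F_{j-1}(z)$ and the probe holds $\sqrt{w_j}X_{n_j}(\sqrt{\ell_j}\,z)$.

### B. Performance

Call block $j$ *accurate* if $|\hat p-p|\le\eta_jp$ in each of its slots. In that case

$$(1-3\eta_j)\,p\ \le\ \ell_j\ \le\ (1-\eta_j)\,p\ \le\ \hat p.\tag{7}$$

Let $p_{\min}=\min_s p_s$ and suppose $\Lambda_j\ge1/p_{\min}$, so that $\eta_jp_s\ge\Lambda_j^{-6}$. For any fixed action sequence with at most one guest per slot, $\hat p_s$ has bias at most $\Lambda_j^{-13}$. Hoeffding's inequality gives

$$\Pr[\text{block }j\text{ is inaccurate}]\le2mn_je^{-\Lambda_j/2}\le\Lambda_j^{-90}.\tag{8}$$

The bound also holds for mixtures of such sequences, and hence for the sentinel, given any earlier transcript.

**Lemma 5.** If blocks $0,\dots,j$ are accurate, then block $j$ passes the checks of Step 3.

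*Proof.* The first check passes by (7). Let $j\ge1$. Since $3\eta_{i+1}\le\eta_i$, Eq. (7) gives $0<\ell_0\le\dots\le\ell_j\le p$.

Take any $\zeta\in\mathbb C^m$ with $\|\sqrt{\ell_j}\,\zeta\|_2\le1$, and put $y=\ell_j\zeta^2$. All the vectors $\ell_i\zeta^2$ with $i\le j$ have $1$-norm at most one. Thus $\|F_0(\zeta)\|\le1$, and each factor $1-u_i$ in (5) has modulus at most $2$. We claim that

$$\|F_{j-1}(\zeta)\|\,|u_j(y)|\le2^{k(j-1)}\Lambda_{j-1}^{-k}.\tag{9}$$

If $|u_j(y)|\le e^{-\Lambda_j}$, this holds because $e^{-\Lambda_j}\le\Lambda_{j-1}^{-k}$. Otherwise let $v=|y|/\|y\|_1\ge|y|$. By Lemma 4(iii) and (i),

$$\|y-v\|_1\le3\eta_{j-1},\qquad c(v)>\tau_j-\gamma_j\ge\tau_{j-1}+\gamma_{j-1}.$$

For $j=1$ we have $\ell_0|\zeta|^2\le v$. So $\|F_0(\zeta)\|^2$ is at most the probability that $N$ samples from $v$ have average score at most $\tau_0$. This is at most $e^{-2N\gamma_0^2}\le\Lambda^{-2k}$, which proves (9).

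For $j\ge2$, Eq. (7) gives $\|\ell_{j-1}\zeta^2-y\|_1\le3\eta_{j-1}$. Hence $|1-u_{j-1}(\ell_{j-1}\zeta^2)|\le1/\Lambda_{j-1}$ by Lemma 4(ii), and (9) follows from (5).

Now $|(1-u)^k-1|\le2^k|u|$ for $|u|\le1$, and $2^j\le\Lambda_{j-1}^{1/2}$. Therefore

$$\|F_j(\zeta)-F_{j-1}(\zeta)\|\le2^{kj}\Lambda_{j-1}^{-k}\le\Lambda_{j-1}^{-k/2}=\Lambda_j^{-26m}.$$

The degree of this difference is at most $N+10k\sum_{i=1}^j\Lambda_i^3<n_j$. Lemma 3, in the variable $x=\sqrt{\ell_j}\,\zeta$, provides $L_j$ with $\|L_j\|\le\Lambda_j^{4m+4-26m}\le w_j$. ∎

We can now state what the sentinel achieves.

**Theorem 1.** For all $p$ of full support and all $q$, the sentinel has the following properties.

- (a) Its expected number of guest plays over all time, $\mathbb E\sum_t\pi_t(\mathrm{guest})$, is at most $N+1=O(m\gamma^{-2}\ln\Lambda)$.
- (b) If $c(q)\ge\tau+\gamma$, it raises the alarm with probability one, after at most $3\max\{\Lambda,1/p_{\min}\}^{85}$ rounds in expectation.
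- (c) If $c(q)\le\tau$ and $p_{\min}\ge1/\Lambda$, the probability that it ever raises the alarm is at most $4/\Lambda$.

*Proof.* (a) By (6), the probe of block $j$ has squared norm at most $w_j$, summed over the earlier transcripts. This weight is conserved while the block is played. The expected number of guest plays is therefore at most $N+\sum_{j\ge1}w_jn_j\le N+1$.

(b) Let $S_j$ be the probability of no alarm in blocks $0,\dots,j$. Let $j_0$ be the least $j\ge1$ with $\Lambda_j\ge1/p_{\min}$, and take $j\ge j_0$.

If block $j$ is accurate, then $y=\ell_jz^2$ satisfies $(1-3\eta_j)q\le y\le q$. Lemma 4(ii) gives $\|F_j(z)\|\le\Lambda_j^{-k}\|F_{j-1}(z)\|$. This holds whether or not the earlier blocks were accurate. Summing the squared norm of (6) over these transcripts, and using (8) for the others, we get

$$S_j\le\Lambda_j^{-2k}S_{j-1}+w_{>j}+\Lambda_j^{-90}\le4\Lambda_j^{-90}.$$

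Block $j$ has $\Lambda_j^{17}$ rounds, and block $j+1$ has $\Lambda_j^{85}$. The expected duration is thus at most

$$\sum_{j\le j_0}\Lambda_j^{17}+\sum_{j\ge j_0}4\Lambda_j^{-5}\le3\Lambda_{j_0}^{17}.$$

Finally, $\Lambda_{j_0}\le\max\{\Lambda,1/p_{\min}\}^5$.

(c) By (8), applied to the all-host sequence, the strings $\mathbf r$ for which blocks $0,\dots,j$ are accurate have total weight $\sum p(\mathbf r)\ge1-2\Lambda^{-90}$. They pass all checks by Lemma 5. For these strings $(1-3\eta_i)q\le\ell_iz^2\le q$, and hence

$$\|F_0(z)\|^2\ge(1-3\eta_0)^N(1-\Lambda^{-2k})\ge1-3/\Lambda-\Lambda^{-2k}.$$

Also $|u_i(\ell_iz^2)|\le e^{-\Lambda_i}$ for $1\le i\le j$, by Lemma 4(i). Substituting into (6) gives

$$S_j\ge(1-2\Lambda^{-90})(1-4\Lambda^{-90})(1-3/\Lambda-\Lambda^{-2k})\prod_{i\ge1}(1-e^{-\Lambda_i})^{2k}\ge1-4/\Lambda$$

for every $j$. ∎

Part (b) has no error probability. Even when its early estimates of $p$ are badly wrong, the sentinel exposes a false claim in finite expected time.

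## V. Bounded regret in Markov environments

The agent will run several *routines*, each with its own memory and each attached to one percept $s$. Whenever the last percept is $s$, the next round is given to one of the routines attached to $s$, in rotation. Such a routine faces the bandit $P(\cdot|s,\cdot)$ on the percept set $\Gamma(s)$. We divide time into consecutive *cycles*, each ending as soon as every routine has been served in it.

**Lemma 6.** The joint process can be generated by sampling an independent stand-alone run of each routine, and revealing one more round of a run whenever that routine is served. Given the past, the expected length of a cycle is bounded in terms of $m$, $p_{\min}$ and the number of routines.

Ties between optimal actions need some care. Let $W\subseteq\mathcal S\times\mathcal A$ contain a pair for each percept. Call $P'\in\mathcal M_\Gamma$ *$W$-tied* if one pair $(g,h)$ solves (1) for $P'$ at all $(s,a)\in W$. This property depends only on the rows of $P'$ in $W$. It is closed relative to $\mathcal M_\Gamma$, since $(g,h)$ is determined continuously by any one policy inside $W$.

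Let $D_i=\lceil2\cdot4^i\ln(2m^2K8^i)\rceil$. With $D_i$ samples per pair $(s,a)$, all empirical frequencies are within $2^{-i-1}$ of $P$, except with probability $8^{-i}$.

The agent makes *attempts* $n=1,2,\dots$. Attempt $n$ uses $\rho=2^{-n}$ and $\Lambda=10^6m^2K2^n$.

1. Collect $D_n$ fresh samples of each pair $(s,a)$ classically, giving frequencies $\hat P$. Set
$$U=\{P'\in\mathcal M_\Gamma:\ P'\le\hat P+\rho\ \text{entrywise}\},\qquad W=\bigcup_{P'\in U}\mathrm{Opt}(P').$$
The set $U$ is nonempty and has diameter at most $m\rho$ in $\|\cdot\|_\infty$. Choose a policy $f$ inside $W$.

2. For every $s$, $a$ and $s'\in\Gamma(s)$, attach to $s$ a sentinel with host $f(s)$, guest $a$, score $\mathbf 1_{s'}$, threshold $\hat P(s'|s,a)+\rho/2$ and margin $\rho/2$. Host and guest may coincide. For every $(s,a)\in W$, also attach a *sampler* that always plays $a$. Run all these routines.

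3. For each $i\ge n$, once every sampler has $D_i$ percepts, compute the frequencies of the first $D_i$ of them. Raise an alarm unless some $W$-tied environment is within $2^{-i-1}$ of these frequencies on the rows in $W$.

4. At the first alarm of any kind, discard all memories and begin attempt $n+1$.

The sentinels guard the claim $P\in U$. Step 3 guards the claim that the actions in $W$ are equally good. The construction uses only $\Gamma$, $\mathcal A$ and $R$, and it gives our main result.

**Theorem 2.** For every strongly connected graph $\Gamma$ there is a quantum agent such that, under the percept tester,

$$\sup_T\mathrm{Reg}(T)<\infty\qquad\text{for every }P\in\mathcal M_\Gamma.$$

*Proof.* Fix $P$, and let $C_P$ denote finite constants independent of $n$. Choose $n_0$ such that $m2^{-n_0}\le\rho_P$ and $2^{n_0}\ge1/p_{\min}$.

We first show that attempt $n$, given that it starts, has expected total cost at most $C_P2^{85n}$. By Lemma 6, Step 1 takes at most $C_PD_n$ rounds in expectation. Now condition on $\hat P$. If $P\in U$, then $W\supseteq\mathrm{Opt}(P)$, so there are three cases.

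*Case 1: $P\notin U$.* Some sentinel satisfies the hypothesis of Theorem 1(b). By Lemma 6 the attempt ends within $C_P2^{85n}$ rounds in expectation, and each round has bounded cost.

*Case 2: $P\in U$ and $W=\mathrm{Opt}(P)$.* Hosts and samplers cost nothing. By Theorem 1(a), the guests cost at most $C_P\,n4^n$ in expectation, even if the attempt never ends.

*Case 3: $P\in U$ and $W\supsetneq\mathrm{Opt}(P)$.* By (2), this requires $n<n_0$. The environment $P$ is not $W$-tied. Otherwise the common solution would solve (1) for an optimal policy, so it would be the optimal solution, and all of $W$ would have gap zero.

By closedness, the rows of $P$ in $W$ have distance $\delta>0$ from those of all $W$-tied environments. When $2^{-i}<\delta$, check $i$ passes with probability at most $8^{-i}$. Since $\sum_i8^{-i}D_{i+1}<\infty$, the attempt has finite expected duration. Only finitely many pairs $(n,\hat P)$ fall under this case, so one constant $C_P$ bounds them all.

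Next let $n\ge n_0$. Except with probability $8^{-n}$ we have $\|\hat P-P\|_\infty\le\rho/2$. Then Case 2 holds, $P$ is $W$-tied, and all sentinels satisfy the hypothesis of Theorem 1(c). The probability that attempt $n$ ever ends is therefore at most

$$8^{-n}+\frac{4m^2K}{\Lambda}+\sum_{i\ge n}8^{-i}\le2^{-n}.$$

The expected cost of the entire interaction is consequently at most

$$\sum_{n\ge1}C_P\,2^{85n}\prod_{n_0\le i<n}2^{-i}<\infty.$$

Lemma 1 completes the proof. ∎

## VI. The price of exploration

We now turn to bandits, where the size of the regret can be determined. Let $\mathcal B_\nu$ be the class of bandits in which every probability $P_a(s)$ and every nonzero gap is at least $\nu$.

### A. An upper bound

Suppose the agent knows $\nu$. Set $\Lambda=\lceil10^7mK/\nu\rceil$, $\delta=\Lambda^{-86}$ and $\varepsilon_i=2^{-i}$. Let $I$ be the least integer with $\varepsilon_I\le\nu/8$. The agent repeats the following attempt, starting afresh at every alarm.

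1. Run successive elimination [20]. At level $i=1,\dots,I$, play each remaining action $\lceil\varepsilon_i^{-2}\ln(2KI/\delta)\rceil$ times. Drop the actions whose empirical mean at this level is more than $3\varepsilon_i$ below the largest. Let $i(a)$ be the last level in which $a$ takes part. Let $b$ have the largest empirical mean, $\hat\mu$, at level $I$.

2. Run $K$ sentinels in rotation, all with host $b$. The one with guest $a\ne b$ has score $R$, margin $\gamma=\varepsilon_{i(a)}$ and $\tau+\gamma=\hat\mu+\nu/2$. The one with guest $b$ has score $1-R$, margin $\gamma=\varepsilon_I$ and $\tau+\gamma=1-\hat\mu+\nu/2$.

**Theorem 3.** There is an absolute constant $C$ such that, on every bandit in $\mathcal B_\nu$, this agent satisfies

$$\sup_T\mathrm{Reg}(T)\le C\,m\ln(K/\nu)\sum_{a:\Delta_a>0}\frac1{\Delta_a}.$$

*Proof.* We may assume that some gap is positive. With probability at least $1-\delta$, every estimate at every level $i$ has error at most $\varepsilon_i$. On this event:

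- no optimal action is dropped, $b$ is optimal, and $|\hat\mu-\mu^*|\le\varepsilon_I$;
- every action has $\Delta_a\le10\,\varepsilon_{i(a)}$;
- every dropped action has $\Delta_a>\varepsilon_{i(a)}$.

The first and third facts show that all sentinels satisfy the hypothesis of Theorem 1(c). By Theorem 1(a) and the second fact, a suboptimal action contributes an expected cost of at most $\Delta_a\cdot O(m\ln\Lambda/\varepsilon_{i(a)}^2)=O(m\ln\Lambda/\Delta_a)$ over the two steps.

Now consider the complementary event. Step 1 takes $O(\Lambda^3)$ rounds. If $b$ is optimal, Step 2 costs $O(\Lambda^3)$ by Theorem 1(a). If not, then $\mu^*\ge\mu_b+\nu$, so either $\mu^*\ge\hat\mu+\nu/2$ or $\mu_b\le\hat\mu-\nu/2$. Theorem 1(b) then ends the attempt within $3K\Lambda^{85}$ rounds in expectation. This event therefore adds $O(1)$ to the expected cost.

An attempt ends with probability at most $\delta+4K/\Lambda\le1/2$. So the expected total cost is at most twice that of one attempt. Finally, $\ln\Lambda=O(\ln(K/\nu))$ because $m\le1/\nu$. ∎

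### B. A lower bound

The factor $m$ entered through Lemma 3, but it is a property of the problem. To show this we need a signed function of small energy.

**Lemma 7.** Let $n\ge3$ and $\varepsilon>0$. Every closed ball of radius $r$ in $\mathbb R^n$ supports a smooth real function $\varphi$ with $\int\varphi=1$ and

$$E(\varphi):=\iint\frac{\varphi(y)\varphi(y')}{\|y-y'\|^2}\,dy\,dy'\le\frac{2+\varepsilon}{(n-2)\,r^2}.$$

Let $m\ge4$ be even, let $R$ equal one on half of the percepts and zero on the rest, and let $\nu\le1/(4m)$. Call a bandit *flat* if each $P_a$ is constant on each half.

**Theorem 4.** Suppose a quantum agent has regret $o(T)$ on every bandit in $\mathcal B_\nu$. Then on every flat bandit with $\mu^*=1/2$ whose nonzero gaps lie in $[\nu,\,1/(10\sqrt m)]$,

$$\lim_{T\to\infty}\mathrm{Reg}(T)\ge\frac{m-3}{64}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.$$

*Proof.* The limit exists in $[0,\infty]$ by Lemma 1. Fix a suboptimal action $a$. We vary the unit vector $\psi=\sqrt{P_a}$, whose true value is $\psi_0$, and keep the other actions fixed.

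*Alternatives.* Let $\psi(\theta)$ be the flat vector of mean reward $\sin^2\theta$. Then $\psi_0=\psi(\pi/4-d)$, where $\sin2d=2\Delta_a$ and $d\le1.01\Delta_a$. Let $\mathcal C$ be the spherical cap of angular radius $d$ around $\psi(\pi/4+2d)$.

Every $\psi\in\mathcal C$ has mean reward at least $\sin^2(\pi/4+d)=1/2+\Delta_a$. It lies within $3d$ of the uniform vector, so its entries are at least $1/(2\sqrt m)$. All these bandits, as well as the true one, belong to $\mathcal B_\nu$.

*Overlaps.* Dilate the agent's instruments and keep all records, so that the global state is pure. Let $O_T(\psi,\psi')$ be the inner product of the global states after $T$ rounds. The isometries of Definition 2 satisfy

$$V_\psi^\dagger V_{\psi'}=1-(1-\langle\psi,\psi'\rangle)\,|a\rangle\langle a|.$$

Telescoping, as in the adversary method [17], gives

$$1-O_T(\psi,\psi')=(1-\langle\psi,\psi'\rangle)\,\langle\Phi(\psi),\Phi(\psi')\rangle.\tag{10}$$

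Here $\Phi(\psi)$ is the direct sum, over $t\le T$, of the component with action $a$ of the state entering the environment's move in round $t$. In particular, $\|\Phi(\psi_0)\|^2=\mathbb E\sum_{t\le T}\pi_t(a)=:N_a(T)$.

When the regret is $o(T)$, the recorded average reward converges in probability to the optimal mean. Indeed, it differs from that mean by the average cost and by an average of bounded martingale differences. The record thus distinguishes $\psi_0$ from each $\psi\in\mathcal C$ with vanishing error, so $O_T(\psi_0,\psi)\to0$.

*Geometry.* Project the sphere stereographically from $\psi_0$ onto $\mathbb R^{m-1}$, and let $\psi_y$ be the preimage of $y$. With $\omega(y)=2/(1+\|y\|^2)$,

$$1-\langle\psi_0,\psi_y\rangle=\omega(y),\qquad 1-\langle\psi_y,\psi_{y'}\rangle=\tfrac12\,\omega(y)\,\omega(y')\,\|y-y'\|^2.$$

The cap spans the angles from $2d$ to $4d$ as seen from $\psi_0$. Its image is a ball of diameter $\cot d-\cot2d=1/\sin2d$, hence of radius $r=1/(4\Delta_a)$.

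Take $\varphi$ from Lemma 7 on this ball, and set $\xi=\int\Phi(\psi_y)\,\omega(y)\varphi(y)\,dy$. By (10) and dominated convergence,

$$\langle\Phi(\psi_0),\xi\rangle=\int\big(1-O_T(\psi_0,\psi_y)\big)\varphi(y)\,dy\longrightarrow1.$$

Eq. (10) also gives

$$\|\xi\|^2=2E(\varphi)-\sum_{j\ge0}\iint O_T(\psi_y,\psi_{y'})\,\langle\psi_y,\psi_{y'}\rangle^j\,\omega(y)\varphi(y)\,\omega(y')\varphi(y')\,dy\,dy'.$$

The geometric series may be integrated termwise, because $0\le\langle\psi_y,\psi_{y'}\rangle\le1$ and $\|y-y'\|^{-2}$ is locally integrable in dimension $m-1\ge3$. Each term of the series is a squared norm, so $\|\xi\|^2\le2E(\varphi)$.

By the Cauchy–Schwarz inequality, $\lim_T N_a(T)\ge1/(2E(\varphi))$. Letting $\varepsilon\to0$ gives

$$\lim_T N_a(T)\ge\frac{(m-3)\,r^2}{4}=\frac{m-3}{64\,\Delta_a^2}.$$

Multiply by $\Delta_a$ and sum over $a$. ∎

On these bandits, Theorems 3 and 4 match up to a factor $O(\ln(K/\nu))$. A classical agent with subpolynomial regret on $\mathcal B_\nu$ pays order $\ln T\sum_a1/\Delta_a$ on them, even if it knows $\nu$. The argument of [1] needs only one alternative per action, and the flat alternative of mean $1/2+\Delta_a$ lies in $\mathcal B_\nu$.

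## VII. The role of the assumptions

If the tester also copies the actions, the interaction becomes classical [4, Lemma 3]. The agent is then just a randomized strategy, and the bound of [1] applies. The improvement therefore rests on leaving the actions unrecorded.

We have also assumed that all actions have the same possible percepts. This cannot simply be dropped: one percept that betrays the exploratory action is enough to exclude bounded regret.

**Proposition 1.** Consider two-action bandits with fixed supports $\Gamma_1,\Gamma_2$, and let $s_*\in\Gamma_2\setminus\Gamma_1$. Suppose action 2 is strictly worse in the bandit $(p,q)$ and strictly better in some bandit $(p,q')$ of this class. Any agent with regret $o(T)$ throughout the class has unbounded regret on $(p,q)$.

*Proof.* Replace the amplitudes of action 2 by a complex vector $x$ with $\|x\|_2<1$ on $\Gamma_2\setminus\{s_*\}$, and by $x_*=(1-\|x\|_2^2)^{1/2}$ on $s_*$. This still defines a valid instrument. Fix $j\ge0$.

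Only action 2 can produce $s_*$. So the component of the global pure state with exactly $j$ occurrences of $s_*$ in $T$ rounds has the form $x_*^jY_T(x)$, with $Y_T$ a polynomial. Hence $\|Y_T(x)\|\le x_*^{-j}$.

For real $x$ near the point corresponding to $q'$, action 2 is optimal. The frequency of $s_*$ then converges in probability to $x_*^2>0$, and so $Y_T(x)\to0$.

Let $x_0$ correspond to $q$. The functions $x\mapsto\langle Y_T(x_0),Y_T(x)\rangle$ are holomorphic, are locally uniformly bounded, and tend to zero on an open set of real points. By Montel's theorem and the identity theorem they tend to zero everywhere, including at $x_0$.

Since $j$ was arbitrary, the number of occurrences of $s_*$ under $(p,q)$ tends to infinity in probability. Its mean is $q(s_*)\,\mathrm{Reg}(T)/\Delta_2$. ∎

## VIII. Discussion

We have shown that a quantum agent needs only a finite expected amount of exploration, in environments that record everything they emit. This answers the question of [4] about testers which copy only the rewards. The improvement differs from the quadratic speed-ups of oracular models. By Theorem 4, resolving a gap $\Delta$ still takes order $1/\Delta^2$ plays. What disappears is the growing cost of becoming ever more certain.

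The result concerns an ideal interaction. It uses the exact operators (3), including their phases, and a noiseless memory of growing size. We have not optimized the exponents or addressed the agent's computation time. The bound of Theorem 3 improves on the classical one only when $\ln T$ exceeds a multiple of $m\ln(K/\nu)$. We make no claim about worst-case regret when the gaps shrink with $T$.

Several questions remain open. One is whether the logarithm in Theorem 3, and its use of $\nu$, can be removed. Another concerns two or three percepts, where the energy in Lemma 7 diverges and our lower bound gives nothing. A third concerns environments with hidden states. There the agent's state given the percepts is mixed, and it is not clear whether the exact cancellation in (6) can be arranged.

## IX. Appendix: proofs of lemmas

**Proof of Lemma 3.** Write $Q(x)=\sum_\kappa Q_\kappa x^\kappa$, with multi-indices of degree $d=|\kappa|<n$. Let $|\kappa\rangle$ be the normalized uniform superposition of the strings of type $\kappa$. These vectors are orthonormal, and $\langle\kappa|X_n(x)\rangle=n^{-1/2}\binom d\kappa^{1/2}x^\kappa$. Hence

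$$L=\sqrt n\,\sum_\kappa\binom d\kappa^{-1/2}Q_\kappa\langle\kappa|$$

satisfies $LX_n=Q$.

For $d\ge1$ let $v=\kappa/d$. Averaging $e^{-i\kappa\cdot\theta}Q(x)$ over the torus $x_s=\sqrt{v_s}\,e^{i\theta_s}$ gives $\|Q_\kappa\|^2v^\kappa\le\varepsilon^2$. Among the at most $(d+1)^m$ types of $d$ samples from $v$, the type $\kappa$ is the most likely [21, Section 11.1]. So $\binom d\kappa v^\kappa\ge n^{-m}$.

It follows that $\|Q_\kappa\|^2/\binom d\kappa\le n^m\varepsilon^2$, which also holds for $d=0$. There are at most $n^m$ multi-indices, so the squared Hilbert–Schmidt norm of $L$ is at most $n^{2m+1}\varepsilon^2$. ∎

**Proof of Lemma 4.** On the unit ball of the $1$-norm we have $\|y^{\otimes d}\|_1\le1$ and $\|y^{\otimes d}-y'^{\otimes d}\|_1\le d\,\|y-y'\|_1$. Thus both factors of $u_j$ have modulus at most one, and $u_j$ is $5\Lambda_j^3$-Lipschitz on this ball. For a distribution whose mean score is at least $\gamma_j$ away from $\tau_j$, Hoeffding's inequality bounds the error of the test by $e^{-2\Lambda_j^3\gamma_j^2}\le e^{-\Lambda_j}$.

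(i) The coefficients of $b_j$ are nonnegative, so $|u_j(y)|\le b_j(v)\le e^{-\Lambda_j}$.

(ii) Since $u_j(v)=b_j(v)$, we have $|1-u_j(y)|\le e^{-\Lambda_j}+30\Lambda_j^{-2}\le1/\Lambda_j$.

(iii) Let $\sigma=\sum_s y_s$ and $\delta=1-\operatorname{Re}\sigma$. Since $|\sigma|\le1$, we have $|(1+\sigma)/2|^2\le1-\delta/2$. Hence $|u_j(y)|\le e^{-\Lambda_j^3\delta}$, and the hypothesis forces $\delta<\Lambda_j^{-2}$. By the Cauchy–Schwarz inequality,

$$\big\|y-|y|\big\|_1=\sum_s\sqrt{2|y_s|\,(|y_s|-\operatorname{Re}y_s)}\le\sqrt{2\delta}.$$

Also $\big\||y|-v\big\|_1=1-\|y\|_1\le\delta$. Together these give $\|y-v\|_1\le3\sqrt\delta\le3/\Lambda_j=3\eta_{j-1}$. ∎

**Proof of Lemma 6.** The routine to be served is determined by the classical transcript, and the round acts only on that routine's memory. By induction, the memories are in a product state given the transcript, and each factor is determined by the routine's own transcript. The conditional law of the next percept and alarm, and the weights $\pi_t$, are therefore those of its stand-alone run. This proves the first claim.

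Given any transcript, each edge of $\Gamma$ leaving the current percept is taken with probability at least $p_{\min}$. So a specified percept is visited within the next $m$ rounds with probability at least $p_{\min}^m$, and the expected wait is at most $m\,p_{\min}^{-m}$. With $J$ routines, a cycle is complete once each percept has been visited and left $J$ times. ∎

**Proof of Lemma 7.** Centre the ball at the origin. Choose a smooth real radial function $\chi$ on the *plane*, supported in the disc of radius $r$, with $\int\chi=1$ and $\int\chi^2\le(1+\varepsilon/2)/(\pi r^2)$.

Its Fourier transform has the form $\phi(\|\xi\|)$. The function $\phi$ is even and entire, is real and rapidly decreasing on the real line, and satisfies $\phi(0)=1$ and $|\phi(t)|\le Ce^{r|\operatorname{Im}t|}$. By Plancherel's theorem,

$$\int_0^\infty\phi(t)^2\,t\,dt=2\pi\int\chi^2\le\frac{2+\varepsilon}{r^2}.$$

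On $\mathbb C^n$ the function $\phi(\sqrt{\xi\cdot\xi})$ is entire. It is bounded by $Ce^{r\|\operatorname{Im}\xi\|}$, because $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le\|\operatorname{Im}\xi\|$. By the Paley–Wiener–Schwartz theorem [22, Theorem 7.3.1], an entire function with this bound is the Fourier transform of a distribution $\varphi$ supported in the closed ball of radius $r$. The transform is real, radial and rapidly decreasing on $\mathbb R^n$. So $\varphi$ is real, radial and smooth, and $\int\varphi=1$.

For $n\ge3$ the Fourier transform of $\|y\|^{-2}$ is a constant multiple of $\|\xi\|^{2-n}$. Hence every real radial Schwartz function with transform profile $\phi$ has energy $c_n\int_0^\infty\phi(t)^2\,t\,dt$, for a constant $c_n$.

For the Gaussian density of covariance $\frac12\mathbb 1$, the integral equals one. Its energy is the mean of $1/\|Z\|^2$ for a standard Gaussian vector $Z$, which is $1/(n-2)$. Thus $c_n=1/(n-2)$, and the claim follows. ∎

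## References

[1] T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, Adv. Appl. Math. 6, 4 (1985).

[2] A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for Markov decision processes, Math. Oper. Res. 22, 222 (1997).

[3] S. Bubeck, V. Perchet and P. Rigollet, Bounded regret in stochastic multi-armed bandits, COLT (2013).

[4] V. Dunjko, J. M. Taylor and H. J. Briegel, Framework for learning agents in quantum environments, arXiv:1507.08482.

[5] V. Dunjko, Y.-K. Liu, X. Wu and J. M. Taylor, Exponential improvements for quantum-accessible reinforcement learning, arXiv:1710.11160.

[6] Z. Wan, Z. Zhang, T. Li, J. Zhang and X. Sun, Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets, AAAI (2023).

[7] H. Zhong, J. Hu, Y. Xue, T. Li and L. Wang, Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret, ICML (2024).

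[8] E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.

[9] S. Buchholz, J. M. Kübler and B. Schölkopf, Multi-armed bandits and quantum channel oracles, arXiv:2301.08544.

[10] M. Liu, Z. Li and J. C. S. Lui, Quantum multi-armed bandits and linear bandits: lower bounds and algorithms, arXiv:2608.14319.

[11] J. Hu, W. Chen, S. Chakraborty and L. Chen, On regret bounds of quantum bandit algorithms, arXiv:2612.32696.

[12] B. A. Bash, D. Goeckel and D. Towsley, Limits of reliable communication with low probability of detection on AWGN channels, IEEE J. Sel. Areas Commun. 31, 1921 (2013).

[13] R. Shen and S. Choi, Oracle distillation, arXiv:2609.31596.

[14] H. Robbins, Statistical methods related to the law of the iterated logarithm, Ann. Math. Statist. 41, 1397 (1970).

[15] A. M. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf. Comput. 12, 901 (2012).

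[16] A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, arXiv:2311.15873; A. Belovs and S. Jeffery, Space-efficient quantum error reduction without log factors, arXiv:2502.09249.

[17] A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.

[18] E. Martínez-Vargas et al., Quantum sequential hypothesis testing, arXiv:2011.10773.

[19] M. L. Puterman, *Markov Decision Processes* (Wiley, 1994).

[20] E. Even-Dar, S. Mannor and Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, J. Mach. Learn. Res. 7, 1079 (2006).

[21] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[22] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983).
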